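# WHICH CONVEXIFICATORS BELONG TO A CALCULUS? A DIMENSION THRESHOLD FOR KKT CONDITIONS IN MULTIOBJECTIVE FRACTIONAL PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Karush–Kuhn–Tucker conditions stated with convexificators become sharper as the convexificators shrink. For Lipschitz, directionally differentiable functions on $\mathbb R^m$, we determine how small convexificators can be when they are chosen for all functions at once, lie inside the Michel–Penot subdifferential, and obey the sum rule. If $m\ge3$, a closed convex set contains such a choice for $f$ exactly when it meets the Clarke subdifferential of the directional derivative of $f$ at every nonzero point. For piecewise smooth, quasidifferentiable and semialgebraic functions, only the Michel–Penot subdifferential remains. If $m=2$ and the maximum rule is also imposed, a compact convex set contains such a choice exactly when it is a two-sided convexificator. In particular, the plane carries orientation-dependent subdifferentials that obey both rules and improve on the Michel–Penot subdifferential even for piecewise linear functions. We apply these results to multiobjective fractional programs.

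## 1. Introduction.

In multiobjective fractional programming, several ratios are minimized simultaneously. The problem studied here, denoted by MFP, is

$$
\begin{aligned}
\min\quad&\Big(\frac{f_1(x)}{k_1(x)},\dots,\frac{f_p(x)}{k_p(x)}\Big)\\
\text{s.t.}\quad&g_j(x)\le0,\quad j\in J,\\
&h_i(x)=0,\quad i\in I,
\end{aligned}
$$

where $x\in\mathbb R^m$, the sets $I,J$ are finite, $f_l\ge0$, $k_l>0$, and the $h_i$ are locally Lipschitz. Alavi Hejazi and Nobakhtian [1] proved Karush–Kuhn–Tucker (KKT) conditions for MFP in terms of upper semi-regular convexificators. Their theorem leaves the choice of convexificators to the user. This freedom matters because the convex hull of a convexificator can be smaller than the subdifferential of Michel and Penot [14], as Jeyakumar and Luc showed in [12].

A small convexificator is normally found for one function at a time. The Michel–Penot subdifferential, in contrast, is assigned to all Lipschitz functions at once and obeys sum and maximum rules. These are the two operations used in the proof of the KKT theorem in [1]. It is therefore natural to ask how far that theorem can be sharpened by a systematic choice of convexificators that respects them.

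The search for small convex subdifferentials goes back to Demyanov [6] and Demyanov and Jeyakumar [7]. Minimal convex majorants of a single function are studied in [9]. The calculus of the Michel–Penot subdifferential is developed in [3, 14], and Ioffe [11] proved a multiplier rule for it. The closest lower bounds known to us are Ioffe's minimality theorem for approximate subdifferentials [10] and its abstract relatives [15]. They rest on upper semicontinuity, which the Michel–Penot subdifferential lacks and which is avoided in [1]. The directed subdifferential [2] has an exact calculus, but its values are not convex sets. A different special property of functions of two variables, concerning the computation of one Clarke subgradient, was found by Khan and Yuan [13].

This paper answers the question for Lipschitz, directionally differentiable functions and for choices lying inside the Michel–Penot subdifferential. The answer depends on the dimension.

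- For $m\ge3$ we characterize the sets that can be reached under the sum rule alone (Theorem 3.2). For the usual classes of nonsmooth functions, no improvement on the Michel–Penot subdifferential is possible (Corollary 3.3). This lower bound assumes no chain rule, no invariance under changes of variables and no continuity.
- For $m=2$ the conclusion fails, even with the maximum rule added. We construct a family of new calculi (Theorem 3.4) and show that the sets they reach are exactly the two-sided convexificators. No calculus can go further (Theorem 3.5).

Section 2 fixes the notation and recalls the KKT theorem of [1]. Section 3 proves the two characterizations, gives examples, and derives the consequences for MFP. It ends with a program whose non-optimality is detected by a calculus in $\mathbb R^2$, and by none once a dummy variable is added.

## 2. Preliminaries.

All constructions take place at one point, which we take to be $\bar x=0$. We write $a^+=\max\{a,0\}$, and $1_A$ for the indicator of a set $A$, with values $0$ and $1$. Three spaces of functions on $\mathbb R^m$ are used:

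- $\mathcal D$ consists of the functions that are Lipschitz near $0$ and directionally differentiable at $0$;
- $\mathcal H\subset\mathcal D$ consists of the positively homogeneous Lipschitz functions;
- $\mathcal P\subset\mathcal H$ consists of the piecewise linear ones.

For $f\in\mathcal D$ we put $f'(v)=f'(0;v)$, so that $f'\in\mathcal H$. For $\varphi\in\mathcal H$ we put $D_v\varphi=\langle\nabla\varphi,v\rangle$. Relations between such derivatives are understood almost everywhere.

A nonempty closed set $C$ is an *upper semi-regular convexificator* of $f$ at $0$ if the upper Dini derivative satisfies $f^+(0;v)\le\sup_{\xi\in C}\langle\xi,v\rangle$ for all $v$ [8, 12]. For $f\in\mathcal D$, the left side is $f'(v)$. A compact convex set $C$ is a *two-sided convexificator* of $f\in\mathcal D$ if

$$\min_{\xi\in C}\langle\xi,v\rangle\le f'(v)\le\max_{\xi\in C}\langle\xi,v\rangle\qquad\text{for all }v.$$

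This is the original notion of [6, 7]. The Michel–Penot subdifferential $\partial^\diamond f$ of $f\in\mathcal D$ at $0$ is the compact convex set with support function

$$f^\diamond(v)=\sup_z\,[f'(z+v)-f'(z)]=\operatorname{ess\,sup}D_vf'.$$

Let $\partial_C$ denote the Clarke subdifferential [5]. For $\varphi\in\mathcal H$, the map $z\mapsto\partial_C\varphi(z)$ is upper semicontinuous and constant on open rays. Its values lie in $\partial_C\varphi(0)=\partial^\diamond\varphi$. Euler's identity gives

$$\langle\xi,z\rangle=\varphi(z)\qquad\text{for all }\xi\in\partial_C\varphi(z).\tag{1}$$

We also use three elementary facts.

- For $\varphi,\psi\in\mathcal H$, we have $\nabla\max\{\varphi,\psi\}\in\{\nabla\varphi,\nabla\psi\}$ almost everywhere.
- If $D_v\varphi\le0$ on an open set, then $\varphi$ is nonincreasing along every segment of direction $v$ in that set.
- If $H\in\mathcal P$ and $u\ne0$, then $D_uH=H(u)$ on an open cone containing $u$.

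Let $\partial_e\varphi(z)$ be the set of *essential limit gradients* of $\varphi$ at $z$. These are the vectors $\xi$ for which every set

$$A_n=\{z':\|z'-z\|<1/n,\ \|\nabla\varphi(z')-\xi\|<1/n\}$$

has positive measure. The set $\partial_e\varphi(z)$ is compact, and its convex hull is $\partial_C\varphi(z)$. To see this, apply Clarke's gradient formula [5, Theorem 2.5.1], which allows any null set to be avoided. Avoid the union of all null sets of the form $B\cap(\nabla\varphi)^{-1}(B')$ with $B,B'$ rational balls.

A *derivation at* $z\neq0$ is a linear map $d:\mathcal H\to\mathbb R^m$ such that $d\psi\in\partial_C\psi(z)$ for every $\psi$. It is *max-compatible* if $d\max\{\psi_1,\psi_2\}\in\operatorname{co}\{d\psi_1,d\psi_2\}$ for all $\psi_1,\psi_2$.

**Proposition 1.** *Let $\varphi\in\mathcal H$, $z\ne0$ and $\xi\in\partial_C\varphi(z)$. There is a derivation $d$ at $z$ with $d\varphi=\xi$. It can be chosen max-compatible if $\xi\in\partial_e\varphi(z)$, or if $m=2$.*

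*Proof.* Let $\xi\in\partial_e\varphi(z)$. Take an ultrafilter on $\mathbb R^m$ that contains all the sets $A_n$ and all complements of null sets. The limit of $\nabla\psi$ along it defines a max-compatible derivation with $d\varphi=\xi$. Convex combinations of such derivations give every $\xi\in\partial_C\varphi(z)$.

Now let $m=2$. We may assume $\|z\|=1$. Let $\tau\perp z$ be a unit vector and put $\gamma_\psi(t)=\psi(z+t\tau)$. By homogeneity,

$$\partial_C\psi(z)=\psi(z)z+\partial_C\gamma_\psi(0)\,\tau .$$

The difference quotients of $\gamma_\varphi$ over subintervals of $(-\delta,\delta)$ form an interval whose closure contains $\partial_C\gamma_\varphi(0)$. Hence there are $a_n<b_n$, both tending to $0$, for which the quotients of $\gamma_\varphi$ over $[a_n,b_n]$ tend to $\langle\xi,\tau\rangle$. Fix a free ultrafilter $\mathcal U$ on $\mathbb N$ and put

$$d\psi=\psi(z)z+\Big(\lim_{\mathcal U}\frac{\gamma_\psi(b_n)-\gamma_\psi(a_n)}{b_n-a_n}\Big)\tau .$$

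This is a derivation with $d\varphi=\xi$. If $\psi_1(z)\ne\psi_2(z)$, then $\max\{\psi_1,\psi_2\}$ equals one of the two functions near $z$. If $\psi_1(z)=\psi_2(z)$, we use that an increment of the maximum lies between the increments of $\psi_1$ and $\psi_2$. In both cases max-compatibility follows. $\square$

We now recall the result to be sharpened. Let $0$ be feasible for MFP. Put $r_l=f_l(0)/k_l(0)$ and $J_0=\{j:g_j(0)=0\}$, and let $V$ be the linear span of $\bigcup_i\partial_Ch_i(0)$. The *generalized Abadie constraint qualification* (GACQ) requires that every $v\in V^\perp$ with $g_j^+(0;v)\le0$ for $j\in J_0$ belong to the contingent cone of the feasible set at $0$.

**Proposition 2** ([1, Theorem 3.5(i)]). *Let $0$ be a local weak efficient solution of MFP at which GACQ holds, and let $f_l,k_l$ be locally Lipschitz. Let $\partial^*f_l$, $\partial^*(-k_l)$ and $\partial^*g_j$ be upper semi-regular convexificators at $0$, the first two bounded. Then there is a nonzero $\alpha\in\mathbb R^p_+$ such that*

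$$0\in\sum_l\alpha_l\operatorname{co}\big[\partial^*f_l+r_l\,\partial^*(-k_l)\big]+\operatorname{cl}\Big(V+\sum_{j\in J_0}\operatorname{cone}\partial^*g_j\Big).\tag{2}$$

## 3. Calculi of convexificators and Karush–Kuhn–Tucker conditions.

We first make precise what a systematic choice of convexificators is. Its domain may be as small as the space of piecewise linear functions.

**Definition 3.1.** Let $\mathcal F$ be a vector space with $\mathcal P\subseteq\mathcal F\subseteq\mathcal D$. A *rule* on $\mathcal F$ assigns to each $f\in\mathcal F$ a nonempty compact convex set $\partial f$, with support function $P(f;\cdot)$, such that:

- **(R1)** $f'(v)\le P(f;v)\le f^\diamond(v)$ for all $v$;
- **(R2)** $\partial(\alpha f+\beta g)\subseteq\alpha\,\partial f+\beta\,\partial g$ for all $\alpha,\beta\ge0$.

A rule is a *calculus* if, in addition, $\mathcal F$ is closed under maxima and

- **(R3)** $\partial\max\{f,g\}\subseteq\operatorname{co}(\partial f\cup\partial g)$ whenever $f(0)=g(0)$.

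Condition (R1) says that $\partial f$ is an upper semi-regular convexificator inside $\partial^\diamond f$. Conditions (R2) and (R3) say that the chosen set is at least as good as the convexificators supplied by [1, Propositions 1 and 2]. The map $\partial^\diamond$ is a calculus on $\mathcal D$.

For every rule, $P(f;v)$ is sublinear in $f$ and in $v$, and $P(f+\ell;v)=P(f;v)+\ell(v)$ for linear $\ell$. Writing $g=f+(g-f)$ and using (R1) and (R2), we obtain the comparison principle

$$D_vg'\le D_vf'\quad\Longrightarrow\quad P(g;v)\le P(f;v).\tag{3}$$

The first theorem settles dimensions three and higher.

**Theorem 3.2.** *Let $m\ge3$.*

*(i) For every rule $\partial$ on $\mathcal F$, every $f\in\mathcal F$ and every $z\neq0$, the set $\partial f$ meets $\partial_Cf'(z)$.*

*(ii) Conversely, let $f\in\mathcal D$, and let $C$ be a closed convex set that meets $\partial_Cf'(z)$ for every $z\ne0$. Then there is a rule on $\mathcal D$ with $\partial f\subseteq C$. If $C$ meets $\partial_ef'(z)$ for every $z\neq0$, the rule can be chosen to be a calculus.*

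*Proof.* (i) Suppose that the two sets are disjoint. Then there is a vector $w$ with

$$P(f;w)<\min\{\langle\xi,w\rangle:\xi\in\partial_Cf'(z)\}.$$

After a small perturbation, $w$ is not parallel to $z$. After subtracting a linear function from $f$, the left side is negative and the right side is positive.

Choose linear coordinates $(x,y,s,\rho)\in\mathbb R^3\times\mathbb R^{m-3}$ in which $z=(1,0,0,0)$ and $w=(0,-1,0,0)$. Let $|\rho|$ denote the $\ell^1$ norm. By upper semicontinuity, there is $\kappa>0$ such that $D_wf'\ge0$ on the cone

$$U=\{|y|+|s|+|\rho|<10\kappa x\}.$$

Take $M_0>0$ with $|D_wf'|\le M_0$, and put $\eta=-P(f;w)/M_0>0$. We have $1_U\le D_w(-y+f'/M_0)$. Hence (3) gives

$$E\in\mathcal P,\quad D_wE\le1_U\quad\Longrightarrow\quad P(E;w)\le1-\eta.\tag{4}$$

We will define a number $\beta$, show from (4) that $\beta\le1-\eta$, and show by a separate argument that $\beta\ge1$.

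*Step 1: localization to a planar sector.* Put

$$\Sigma=\{y=0,\ \rho=0,\ |s|\le\kappa x\},\qquad\Gamma=\{(1,0,a,0):|a|<\kappa\}.$$

"Near $\Sigma$" means on some open cone containing $\Sigma\setminus\{0\}$. For $H\in\mathcal P$ and $u\in\Gamma$, define

$$Q(H;u)=\inf\{P(\widetilde H;u):\widetilde H\in\mathcal P,\ \widetilde H=H\text{ near }\Sigma\}.$$

Then $H(u)\le Q(H;u)\le P(H;u)$. The quantity $Q(H;u)$ is sublinear in $H$, and $Q(H+\ell;u)=Q(H;u)+\ell(u)$ for linear $\ell$. We claim two more properties:

- (a) if $D_uH\le0$ near $\Sigma$, then $Q(H;u)\le0$;
- (b) $Q(H;\cdot)$ is convex on $\Gamma$.

To prove them, consider

$$\chi_\delta=\big(|y|+|\rho|+(|s|-\kappa x)^+-\delta x\big)^+.$$

This function vanishes near $\Sigma$. For small $\delta>0$, its nonzero zeros lie in any prescribed open cone containing $\Sigma\setminus\{0\}$. For every $u\in\Gamma$ we have $D_u\chi_\delta\le-\delta$ where $\chi_\delta>0$, and $D_u\chi_\delta=0$ elsewhere.

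In case (a), we therefore have $D_u(H+M\chi_\delta)\le0$ on $\mathbb R^m$ for small $\delta$ and large $M$. The claim follows from (R1).

For (b), let $u_1,u_2\in\Gamma$, and let $H_1,H_2\in\mathcal P$ equal $H$ near $\Sigma$. For small $\delta$ and large $M$, the single function $\widetilde H=H+M\chi_\delta$ satisfies $D_{u_i}\widetilde H\le D_{u_i}H_i$ for $i=1,2$. By (3), $P(\widetilde H;u_i)\le P(H_i;u_i)$. Convexity of $P(\widetilde H;\cdot)$ now gives (b).

Call a pair $(H,u)\in\mathcal P\times\Gamma$ *admissible* if $H(u)\le0$ and $D_uH\le1$ near $\Sigma$. Let $\beta$ be the supremum of $Q(H;u)$ over all admissible pairs. Taking $H=0$ shows that $\beta\ge0$.

In the next two steps, fix an admissible pair with $u=(1,0,a,0)$, and put $\sigma=s-ax$. Since $D_uH=H(u)$ on an open cone containing $u$, for all small $\varepsilon>0$ we have

$$D_uH\le0\quad\text{on}\quad\{|\sigma|\le2\varepsilon x,\ |y|+|\rho|<\varepsilon x\}.\tag{5}$$

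*Step 2: $\beta\le1-\eta$.* For small $\varepsilon\in(0,\kappa)$, put

$$n=\min\{|\sigma|,\ (5\kappa x-|\sigma|-|\rho|)^+\},\qquad E=-\min\{(y-\varepsilon x+n)^+,\ 2n\}.$$

Then $E\in\mathcal P$, and $D_wE$ is the indicator of $\{|y-\varepsilon x|<n\}$. On this set $n\le\frac52\kappa x$, $|y|<\frac72\kappa x$ and $|s|+|\rho|<6\kappa x$. The set therefore lies in $U$, and (4) gives $P(E;w)\le1-\eta$.

Along $v=(1,\varepsilon,a,0)$, the quantities $y-\varepsilon x$, $\sigma$ and $\rho$ are constant, and $n$ is nondecreasing. Hence $D_vE\le0$. Since $u=v+\varepsilon w$, we get

$$P(E;u)\le P(E;v)+\varepsilon P(E;w)\le\varepsilon(1-\eta).$$

The open cone $\{2|\sigma|+|\rho|<5\kappa x,\ |y|+|\rho|<\varepsilon x\}$ contains $\Sigma\setminus\{0\}$. On it we have $n=|\sigma|$, and so

$$D_uE=\varepsilon\,1_{\{|y-\varepsilon x|<|\sigma|\}}\ge\varepsilon\,1_{\{|\sigma|>2\varepsilon x\}}.$$

Together with (5) and admissibility, this shows that $D_u(\varepsilon H-E)\le0$ near $\Sigma$. By (a),

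$$\varepsilon Q(H;u)\le Q(E;u)\le P(E;u)\le\varepsilon(1-\eta).$$

Thus $\beta\le1-\eta$.

*Step 3: $\beta\ge1$.* For small $\varepsilon>0$, the points $u_\pm=(1,0,a\pm\varepsilon,0)$ lie in $\Gamma$. Put $T=(x-|\sigma|/\varepsilon)^+$. Then $T(u)=1$ and $D_uT\ge0$, so $(x-T,u)$ is admissible. Hence

$$Q(-T;u)\le\beta-1.$$

Next, $T(u_\pm)=0$ and $D_{u_\pm}T\le2\cdot1_{\{|\sigma|<\varepsilon x\}}$. Let $M_1$ be a Lipschitz constant of $H$ in the variable $s$. Then $H(u_\pm)\le M_1\varepsilon$ and $D_{u_\pm}H\le D_uH+M_1\varepsilon$. By (5), both pairs

$$\big(H+\tfrac12T-M_1\varepsilon x,\ u_\pm\big)$$

are admissible. Therefore $Q(H+\frac12T;u_\pm)\le\beta+M_1\varepsilon$. By (b), the same bound holds at the midpoint $u$. It follows that

$$Q(H;u)\le Q(H+\tfrac12T;u)+\tfrac12Q(-T;u)\le\beta+M_1\varepsilon+\tfrac12(\beta-1).$$

Let $\varepsilon\downarrow0$, and then take the supremum over admissible pairs. We obtain $\beta\le\beta+\frac12(\beta-1)$. Since $\beta$ is finite, $\beta\ge1$. This contradicts Step 2 and proves (i).

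(ii) For each unit vector $z$, Proposition 1 gives a derivation $d_z$ at $z$ with $d_zf'\in C$. For $g\in\mathcal D$, put

$$\partial g=\operatorname{cl}\operatorname{co}\{d_zg':\|z\|=1\}.$$

Then $\partial f\subseteq C$ and $\partial g\subseteq\partial^\diamond g$. By (1), $P(g;z)\ge\langle d_zg',z\rangle=g'(z)$, so (R1) holds. Linearity of the $d_z$ gives (R2). Under the stronger hypothesis on $C$, all the $d_z$ can be chosen max-compatible, which gives (R3). $\square$

Call $f\in\mathcal D$ *tame* if $\partial_Cf'(z)$ is a singleton for almost every $z$. This is essential smoothness of $f'$ in the sense of [4]. It holds when $f'$ is a difference of two sublinear functions, that is, when $f$ is quasidifferentiable. In particular, it holds for piecewise $C^1$ functions, Clarke regular functions and differences of convex functions. It also holds for semialgebraic $f\in\mathcal D$, since $f'$ is then $C^1$ outside a closed null set.

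**Corollary 3.3.** *Let $m\ge3$.*

*(i) If $\partial$ is a rule on $\mathcal F$ and $f\in\mathcal F$ is tame, then $\partial f=\partial^\diamond f$. In particular, $\partial^\diamond$ is the only rule on $\mathcal P$.*

*(ii) For $f\in\mathcal D$ and $v\in\mathbb R^m$, the least value of $P(f;v)$ over all rules on $\mathcal D$ is*

$$\sup_{z\ne0}\ \min_{\xi\in\partial_Cf'(z)}\langle\xi,v\rangle,$$

*and it is attained by a calculus.*

*Proof.* In (i), Theorem 3.2(i) gives $\nabla f'(z)\in\partial f$ for almost every $z$. Hence $P(f;v)\ge\operatorname{ess\,sup}D_vf'=f^\diamond(v)$.

In (ii), the displayed number $c$ is a lower bound by Theorem 3.2(i). Each inner minimum is attained on $\partial_ef'(z)$. So Theorem 3.2(ii) applies to $C=\{\xi:\langle\xi,v\rangle\le c\}$ and yields a calculus. $\square$

Step 2 above needs a plane through $z$ that does not contain $w$. The next theorem shows that this is a real restriction. In it, suprema over empty sets are $-\infty$.

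**Theorem 3.4.** *Let $m=2$. Partition $\mathbb R^2\setminus\{0\}$ into three cones $Z_+,Z_-,Z_0$, possibly empty, with $Z_+$ and $Z_-$ open. For each ray of $Z_0$, choose a max-compatible derivation $d_z$ at a point $z$ of that ray. For $v\ne0$, put*

$$A(v)=\{z\in Z_+:\det(v,z)>0\}\cup\{z\in Z_-:\det(v,z)<0\}.$$

*Then the formula*

$$P(f;v)=\max\Big\{\operatorname*{ess\,sup}_{A(v)}D_vf',\ \sup_{z\in Z_0}\langle d_zf',v\rangle\Big\},\qquad P(f;0)=0,\tag{6}$$

*defines the support functions of a calculus on $\mathcal D$.*

*Proof.* It suffices to consider $\varphi=f'\in\mathcal H$. We first show that

$$\max\{\varphi(v),-\varphi(-v)\}\le P(\varphi;v)\le\varphi^\diamond(v).\tag{7}$$

The upper bound is clear. For the lower bound, let $z=\pm v$. If $z\in Z_0$, then $\langle d_z\varphi,v\rangle=\pm\varphi(z)$ by (1). Otherwise, every neighborhood of $z$ meets $A(v)$ in a nonempty open set. At points of differentiability $z'\to z$ we have

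$$D_v\varphi(z')=\pm\big(\varphi(z')+\langle\nabla\varphi(z'),z-z'\rangle\big)\to\pm\varphi(z).$$

This proves (7), and hence (R1).

Formula (6) gives at once the inequalities for $P$ that express (R2) and (R3). It also gives positive homogeneity in $v$, and $P(\varphi+\ell;v)=P(\varphi;v)+\ell(v)$ for linear $\ell$. It remains to prove that

$$P(\varphi;v+w)\le P(\varphi;v)+P(\varphi;w).$$

For parallel $v,w$, this follows from homogeneity and (7), because $P(\varphi;v)+P(\varphi;-v)\ge0$.

Otherwise we may assume that $\det(v,w)>0$. After subtracting a linear function, we may also assume that $P(\varphi;v)=P(\varphi;w)=0$. Write $z=xv+yw$. In these coordinates,

$$
\begin{aligned}
&\text{on }Z_+:\quad\varphi_x\le0\text{ where }y>0,\qquad\varphi_y\le0\text{ where }x<0;\\
&\text{on }Z_-:\quad\varphi_y\le0\text{ where }x>0,\qquad\varphi_x\le0\text{ where }y<0.
\end{aligned}\tag{8}
$$

We claim that $\varphi\le0$ on the closed first quadrant and $\varphi\ge0$ on the closed third quadrant. On the axes this follows from (7). At points of $Z_0$ it follows from

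$$\varphi(z)=x\langle d_z\varphi,v\rangle+y\langle d_z\varphi,w\rangle .$$

Let $z\in Z_+$ lie in the open first quadrant. Decrease $x$ until the first point $z'$ that lies on an axis or outside $Z_+$. Since $Z_-$ is open, $z'$ lies on an axis or in $Z_0$. By (8), $\varphi(z)\le\varphi(z')\le0$. For $z\in Z_-$, decrease $y$ instead. In the third quadrant, increase $y$ if $z\in Z_+$, and increase $x$ if $z\in Z_-$. This gives $\varphi(z)\ge\varphi(z')\ge0$ and proves the claim.

Now consider $A(v+w)\cap Z_+=Z_+\cap\{y>x\}$. We use (8), the claim, and the identity $\varphi=x\varphi_x+y\varphi_y$.

- If $x<0<y$, then $\varphi_x\le0$ and $\varphi_y\le0$.
- If $0<x<y$, then $y(\varphi_x+\varphi_y)=\varphi+(y-x)\varphi_x\le0$.
- If $x<y<0$, then $x(\varphi_x+\varphi_y)=\varphi+(x-y)\varphi_y\ge0$.

In each case $D_{v+w}\varphi=\varphi_x+\varphi_y\le0$. Exchanging $x$ and $y$ gives the same conclusion on $A(v+w)\cap Z_-$. Finally, $\langle d_z\varphi,v+w\rangle\le0$ for $z\in Z_0$. Hence $P(\varphi;v+w)\le0$. $\square$

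These calculi reach every set that any planar calculus can reach.

**Theorem 3.5.** *Let $m=2$.*

*(i) For every calculus $\partial$ on $\mathcal F$ and every $f\in\mathcal F$, the set $\partial f$ is a two-sided convexificator of $f$.*

*(ii) Conversely, if $C$ is a two-sided convexificator of $f\in\mathcal D$, there is a calculus on $\mathcal D$ with $\partial f\subseteq C$. In particular, every minimal two-sided convexificator of $f$ equals $\partial f$ for some calculus.*

*Proof.* (i) In view of (R1), we must show that $P(f;v)\ge-f'(-v)$ for all $v$. Suppose that this fails for some $v$. After subtracting a linear function and rescaling, we may assume that $P(f;v)<0$ and $f'(-v)=-2$.

Choose linear coordinates $(x,y)$ with $-v=(1,0)$. For $b>0$, put

$$w_\pm=(-1,\pm b),\qquad U=\{|y|<2bx\},\qquad\chi=(|y|-2bx)^+.$$

At a point of differentiability $z=(1,t)$, identity (1) gives

$$D_{w_\pm}f'(z)=-f'(z)+\langle\nabla f'(z),w_\pm+z\rangle .$$

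Hence we can fix $b$ so small that $D_{w_\pm}f'\ge1$ on $U$ and $P(f;w_\pm)\le0$.

Outside $U$ we have $D_{w_\pm}\chi\ge b$. Given $S\in\mathcal P$, we can therefore choose first $N>0$ and then $M>0$ so that $D_{w_\pm}(S-M\chi)\le N\,D_{w_\pm}f'$ on $\mathbb R^2$. By (3),

$$P(S-M\chi;w_\pm)\le0.\tag{9}$$

Take $S=-|y|-\frac y2$ and $\ell=\frac13(y-bx)$. Then $\ell(w_-)=0$. Outside $U$ we have

$$S-\ell\le-\tfrac12|y|+\tfrac13|y|+\tfrac16|y|=0.$$

Consequently $G:=\max\{S,\ell\}$ equals $\max\{S-M\chi,\ell\}$. By (9) and (R3), $P(G;w_-)\le0$. Also $P(G;(1,0))\le0$, because $G$ is nonincreasing in $x$.

Put $\delta=b/4$ and $u_\pm=(1,\pm\delta)$. The vector $u_-$ is a positive combination of $w_-$ and $(1,0)$, so $P(G;u_-)\le0$. Add to $G$ the linear function $\frac12(y+\delta x)$, which vanishes at $u_-$. We obtain

$$P(\max\{T,\ell_-\};u_-)\le0,\qquad\text{where}\quad T=\tfrac\delta2x-|y|,\quad\ell_-=\ell+\tfrac12(y+\delta x).$$

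Since (9) holds for both signs, the same argument with $y$ replaced by $-y$ gives

$$P(\max\{T,\ell_+\};u_+)\le0,\qquad\text{where}\quad\ell_+(x,y)=\ell_-(x,-y).$$

Both $\ell_+$ and $\ell_-$ are nonpositive at both $u_+$ and $u_-$, since $\frac43\delta-\frac13b=0$. By (R3), the function $H=\max\{T,\ell_-,\ell_+\}$ therefore satisfies $P(H;u_\pm)\le0$. Then

$$\tfrac\delta2\le H(1,0)\le P(H;(1,0))\le\tfrac12P(H;u_+)+\tfrac12P(H;u_-)\le0,$$

a contradiction.

(ii) For $z\ne0$, consider the line $\Lambda_z=\{\xi:\langle\xi,z\rangle=f'(z)\}$. It has direction $z^\perp=(-z_2,z_1)$. It contains $\partial_Cf'(z)$ by (1), and it meets $C$ because $C$ is two-sided. Thus $\partial_Cf'(z)$ and $C\cap\Lambda_z$ are nonempty compact segments of the same line.

Let $Z_0$ be the set of $z$ for which these segments meet. Let $Z_\pm$ be the set of $z$ such that

$$\pm\langle\xi-\zeta,z^\perp\rangle>0\qquad\text{for all }\xi\in\partial_Cf'(z),\ \zeta\in C\cap\Lambda_z .$$

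These three cones partition $\mathbb R^2\setminus\{0\}$. Both segments are bounded maps of $z$ with closed graphs, so $Z_\pm$ are open. On each ray of $Z_0$, Proposition 1 gives a max-compatible derivation with $d_zf'\in C$.

Consider the calculus (6) with these data. Let $z\in A(v)\cap Z_\pm$ be a point of differentiability of $f'$. Then $\nabla f'(z)=\zeta+tz^\perp$ with $\zeta\in C$ and $\pm t>0$. Since $\langle z^\perp,v\rangle=-\det(v,z)$, we get $D_vf'(z)<\langle\zeta,v\rangle$.

Both terms in (6) are therefore at most $\max_{\zeta\in C}\langle\zeta,v\rangle$, and $\partial f\subseteq C$. The last assertion follows from (i). $\square$

**Remark 1.** On the line there is no obstruction. For $\theta\in[0,1]$, put $df=\theta f'(1)-(1-\theta)f'(-1)$ and $P(f;v)=\max\{f'(v),v\,df\}$. Conditions (R1)–(R3) are immediate. A compact interval $C$ that is an upper semi-regular convexificator of $f$ contains $df$ for some $\theta$, and then it contains $\partial f$.

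The following table collects the results for $f\in\mathcal D$ and a compact convex set $C$.

| Dimension | Axioms | $\partial f\subseteq C$ is achievable exactly when |
|---|---|---|
| $m=1$ | (R1)–(R3) | $C$ is an upper semi-regular convexificator of $f$ |
| $m=2$ | (R1)–(R3) | $C$ is a two-sided convexificator of $f$ |
| $m\ge3$ | (R1), (R2) | $C$ meets $\partial_Cf'(z)$ for every $z\ne0$ |
| $m\ge3$, $f$ tame | (R1), (R2) | $C\supseteq\partial^\diamond f$ |

The first example describes the two simplest planar calculi.

**Example 1.** In Theorem 3.4, take $Z_+=\mathbb R^2\setminus\{0\}$, or else $Z_-=\mathbb R^2\setminus\{0\}$. This gives calculi $\partial_+$ and $\partial_-$ with

$$P_\pm(f;v)=\sup\{f'(z+v)-f'(z):\pm\det(v,z)\ge0\}.$$

This is the Michel–Penot formula with $z$ restricted to one side of $v$. It follows that

$$\partial^\diamond f=\operatorname{co}(\partial_+f\cup\partial_-f),\qquad\partial_+(-f)=-\partial_-f.$$

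Let $f=|x_1|-|x_2|$, so that $\partial^\diamond f=[-1,1]^2$. For $v=(1,1)$, the gradients of $f$ on $\{\det(v,z)>0\}$ are $(1,-1)$, $(-1,-1)$ and $(-1,1)$. Hence $P_+(f;v)=0$, and likewise $P_+(f;-v)=0$. Together with (R1) and $f(\pm1,0)=1$, this gives

$$\partial_+f=\operatorname{co}\{(1,-1),(-1,1)\}.$$

This is the convex hull of the small convexificator found for this function in [12]. It is thus a value of an explicit calculus. If the same $f$ is regarded as a function on $\mathbb R^3$, every rule assigns to it the whole square $[-1,1]^2\times\{0\}$.

The second example shows that tameness cannot be dropped from Corollary 3.3(i).

**Example 2.** Let $m\ge3$, and let $K\subset[0,1]$ be compact and nowhere dense, with measure $\mu>0$. Let $\gamma(t)$ be the measure of $K\cap[|t|,1]$. Put $f(x)=x_1\gamma(x_2/x_1)$ for $x_1>0$, and $f(x)=0$ otherwise. Then $f\in\mathcal H$.

On a dense open set, $f$ is locally linear with gradient in the segment $C=[0,\mu]\,e_1$. Hence $C$ meets every $\partial_ef(z)$, and some calculus has $\partial f\subseteq C$. On the other hand, $\gamma'=\mp1$ almost everywhere on $\pm K$, so $f^\diamond(\pm e_2)=1$. The number $\mu$ can be arbitrarily small.

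We now return to MFP. For a rule $\partial$, let $\mathrm{KKT}(\partial)$ be the statement that (2) holds, for some nonzero $\alpha\ge0$, with $\partial^*=\partial$. By Proposition 2, this is necessary for local weak efficiency under GACQ. For $f\in\mathcal D$, put

$$\widehat f(v)=\max\{f'(v),-f'(-v)\}.$$

**Theorem 3.6.** *Let $0$ be feasible for MFP, and let $f_l$, $k_l$ and $g_j$ $(j\in J_0)$ belong to $\mathcal D$.*

*(i) Let $m\ge3$, and let these functions be tame. For every rule $\partial$ whose domain contains them, $\mathrm{KKT}(\partial)$ is the same condition as $\mathrm{KKT}(\partial^\diamond)$.*

*(ii) Let $m=2$. Then $\mathrm{KKT}(\partial)$ holds for every calculus $\partial$ on $\mathcal D$ if and only if the system*

$$\widehat f_l(v)+r_l\,\widehat k_l(-v)<0\quad(1\le l\le p),\qquad\widehat g_j(v)\le0\quad(j\in J_0),\qquad v\in V^\perp\tag{10}$$

*has no solution.*

*Proof.* Part (i) follows from Corollary 3.3(i), since $-k_l$ is tame whenever $k_l$ is.

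For (ii), normalize $\sum_l\alpha_l=1$. As $\alpha$ varies, the first sum in (2) covers the compact convex set $\operatorname{co}\bigcup_l[\partial f_l+r_l\partial(-k_l)]$. The second term is a closed convex cone. By strict separation, $\mathrm{KKT}(\partial)$ fails exactly when some $v\in V^\perp$ satisfies

$$P(f_l;v)+r_lP(-k_l;v)<0\quad(1\le l\le p),\qquad P(g_j;v)\le0\quad(j\in J_0).\tag{11}$$

By Theorem 3.5(i), every calculus satisfies $P(f;v)\ge\widehat f(v)$. Moreover $\widehat{(-k_l)}(v)=\widehat k_l(-v)$ and $r_l\ge0$. So (11) implies (10).

Conversely, let $v$ solve (10). Then $v\neq0$. Apply Theorem 3.4 with

$$Z_0=\mathbb Rv\setminus\{0\},\qquad Z_+=\{z:\det(v,z)<0\},\qquad Z_-=\{z:\det(v,z)>0\},$$

and with any max-compatible derivations at $\pm v$. Here $A(v)$ is empty. By (1), $P(f;v)=\widehat f(v)$ for all $f\in\mathcal D$ simultaneously. Hence (11) holds for this calculus. $\square$

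We close with a program on which the threshold can be seen directly.

**Example 3.** Consider the MFP on $\mathbb R^2$ whose data near the origin are

$$f_1=1+|x_1|-|x_2|,\quad k_1=1-\tfrac12(x_1+x_2),\quad f_2=1,\quad k_2=1-x_1,\quad g=x_1-x_2 .$$

The only constraint is linear, so GACQ holds at $0$. Also $r_1=r_2=1$. The origin is not locally weakly efficient, because both ratios equal $1/(1+t)$ at the feasible points $(-t,-t)$.

The Michel–Penot conditions do not detect this. They hold with $\alpha=(1,0)$, since

$$0\in[-1,1]^2+(\tfrac12,\tfrac12).$$

For the calculus $\partial_+$, Example 1 shows that every vector in $\partial_+f_l+\partial_+(-k_l)$, $l=1,2$, has coordinate sum $1$. Every vector in $\operatorname{cone}\partial_+g$ has coordinate sum $0$. Thus $\mathrm{KKT}(\partial_+)$ fails, and the origin is correctly rejected.

Now regard the same data as functions on $\mathbb R^3$ that do not depend on $x_3$. The origin is still not locally weakly efficient. By Theorem 3.6(i), it nevertheless satisfies $\mathrm{KKT}(\partial)$ for every rule $\partial$ whose domain contains the data.

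## REFERENCES

[1] M. Alavi Hejazi and S. Nobakhtian, Optimality conditions for multiobjective fractional programming, via convexificators, *J. Ind. Manag. Optim.*, **16** (2020), 623–631.

[2] R. Baier, E. Farkhi and V. Roshchina, From quasidifferentiable to directed subdifferentiable functions: Exact calculus rules, arXiv:1507.00174.

[3] J. R. Birge and L. Qi, Semiregularity and generalized subdifferentials with applications to optimization, *Math. Oper. Res.*, **18** (1993), 982–1005.

[4] J. M. Borwein and W. B. Moors, Essentially smooth Lipschitz functions, *J. Funct. Anal.*, **149** (1997), 305–351.

[5] F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley-Interscience, New York, 1983.

[6] V. F. Demyanov, *Convexification and Concavification of a Positively Homogeneous Function by the Same Family of Linear Functions*, Report, Università di Pisa, 1994.

[7] V. F. Demyanov and V. Jeyakumar, Hunting for a smaller convex subdifferential, *J. Glob. Optim.*, **10** (1997), 305–326.

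[8] J. Dutta and S. Chandra, Convexifactors, generalized convexity and vector optimization, *Optimization*, **53** (2004), 77–94.

[9] V. V. Gorokhovik, Minimal convex majorants of functions and Demyanov–Rubinov super(sub)differentials, arXiv:1801.01282.

[10] A. D. Ioffe, Approximate subdifferentials and applications. I. The finite-dimensional theory, *Trans. Amer. Math. Soc.*, **281** (1984), 389–416.

[11] A. D. Ioffe, A Lagrange multiplier rule with small convex-valued subdifferentials for nonsmooth problems of mathematical programming involving equality and nonfunctional constraints, *Math. Program.*, **58** (1993), 137–145.

[12] V. Jeyakumar and D. T. Luc, Nonsmooth calculus, minimality, and monotonicity of convexificators, *J. Optim. Theory Appl.*, **101** (1999), 599–621.

[13] K. A. Khan and Y. Yuan, Constructing a subgradient from directional derivatives for functions of two variables, *J. Nonsmooth Anal. Optim.*, **1** (2020).

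[14] P. Michel and J.-P. Penot, A generalized derivative for calm and stable functions, *Differ. Integr. Equ.*, **5** (1992), 433–454.

[15] M. D. Voisei, The minimal robust core of abstract subdifferentials, arXiv:1910.05211.
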